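# An exact $\tilde O(n^{3/2}\log\kappa)$ algorithm for linear programs of bounded treewidth and circuit imbalance $\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs in standard form with $n$ variables. The matrix is given together with a tree decomposition of width $k$ of its row graph and an upper bound $\kappa\ge 2$ on its circuit imbalance. Transportation problems with few sources are the simplest examples.

We show that such a program, with arbitrary real costs and right-hand sides, can be solved exactly and deterministically in $\tilde O(k^{7/2}n^{3/2}\log\kappa)$ unit-cost arithmetic operations. For general matrices of this kind, the earlier bounds known to us that are independent of costs and right-hand sides are at least cubic in $n$. We also solve the bottleneck transportation problem in linear time whenever its allowed connections form a graph of bounded treewidth.

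**Keywords.** Linear programming, treewidth, circuit imbalance, strongly polynomial algorithm, bottleneck transportation problem.

## 1 Introduction

The subject of this paper is the linear program

$$
\text{(LP)}\qquad \min\ c^{T}x\qquad\text{s.t.}\quad Ax=b,\quad x\ge 0,
$$

where the real matrix $A$ has $n$ columns and no zero row. Two parameters of $A$ will matter.

The *row graph* joins two rows if some column is nonzero in both. We assume that a tree decomposition of this graph is given, with width $k\ge1$ and with no more bags than rows.

A *circuit* is a nonzero vector of minimal support in the kernel of $A$. The *circuit imbalance* is the largest ratio $|g_i/g_j|$ between nonzero entries of a circuit $g$. We assume that an upper bound $\kappa\ge2$ on it is given.

A transportation problem with $s$ sources has treewidth at most $s$ and imbalance 1. For fixed $s$, the methods of Dyer [9] and Zemel [20] solve it in linear time, and Hochbaum & Woeginger [13] achieved the same for the bottleneck objective. These operation counts do not depend on the magnitudes of costs, supplies or demands. All three algorithms use that the destinations interact only through a few constraints. We ask how much survives when small interfaces of this kind are nested to arbitrary depth and the matrix is general.

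Dong, Lee & Ye [8] solve programs of small treewidth approximately in nearly linear time. The precision needed for an exact solution, however, depends on $b$ and $c$. Tardos [18] gave the first algorithm for (LP) whose operation count depends on $A$ alone, and Vavasis & Ye [19] obtained such a bound for real matrices. The refinement by Dadush, Huiberts, Natura & Végh [5] takes $\tilde O(n^{5/2}\log\kappa)$ iterations, each of which solves linear systems in $n$ variables. The framework of Dadush, Natura & Végh [6] makes up to quadratically many calls to an approximate solver. Both bounds stay at least cubic in $n$ even if every iteration or call takes linear time.

Better results are known for special matrices. Cslovjecsek et al. [4] reach nearly linear time for fixed treedepth, which is more restrictive than fixed treewidth. Orlin's minimum cost flow algorithm [16] is nearly quadratic on sparse networks. Dadush, Orlin, Sidford & Végh [7] find maximum flows on networks of bounded treewidth in strongly polynomial, almost linear time.

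**Contribution of this paper.** Write $\tilde O(f)$ for $O(f\log^{O(1)}f)$, where the exponent is an absolute constant. Under the two assumptions above, we solve (LP) exactly in
$$\tilde O(k^{7/2}n^{3/2}\log\kappa)$$
operations, for all real $b$ and $c$ (Theorem 9). For totally unimodular matrices this is $\tilde O(k^{7/2}n^{3/2})$. For any integer matrix with entries bounded by $\Delta$ in absolute value, Hadamard's inequality permits $\kappa=2(\Delta\sqrt{k+1})^n$, which gives $\tilde O(k^{7/2}n^{5/2}\log 2\Delta)$. This case covers multicommodity flows with few commodities on networks of small treewidth.

The proof has two ingredients. The first is an interior point method that approximates an optimal *solution*, coordinate by coordinate, in nearly linear time for every real cost vector. The second finds the optimal support from its large coordinates to its small ones, as in the frameworks of [6, 18]. There may be $\Theta(n)$ scales. At each of them we guess that most of the matrix is irrelevant, and we verify the guesses in batches. A dimension argument shows that only $\tilde O(\sqrt{kn})$ batches can fail.

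Theorem 9 counts comparisons and the operations $+,-,\times,/$ at unit cost. On rational input its numbers have polynomial length, but they need not fit into the logarithmic words used in [13]. For the bottleneck transportation problem we can keep that word length and also the linear running time. If the $n$ allowed connections form a graph of treewidth $k$, then $2^{O(k)}n$ time suffices, and the data are only added, subtracted and compared (Theorem 10).

**Organization of the paper.** Section 2 collects the tools. Section 3 develops the interior point method, and Section 4 builds the exact algorithm on it. Section 5 treats the bottleneck problem and can be read on its own.

## 2 Technical Preliminaries

Let $W$ be the kernel of $A$. We use two standard facts; see Ekbatani, Natura & Végh [10]. First, every $v\in W$ is a sum of at most $n$ circuits $g$ that *conform* to $v$, meaning $g_ev_e\ge0$ and $|g_e|\le|v_e|$ for all $e$. Second, every coordinate projection of $W$ is a subspace of imbalance at most $\kappa$. The first fact implies:

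> $(\ast)$ If $v\in W$ and $\|v\|_\infty>n\kappa\varepsilon$, then some circuit conforming to $v$ has all its nonzero entries larger than $\varepsilon$ in absolute value.

We bring (LP) into a normal form. For every column we add its negative as an *artificial* column of cost $\kappa(\|c\|_1+1)$. This preserves the row graph and the bound $\kappa$. If a circuit has artificial entries and they all have one sign, then its cost has that sign. By conformal decomposition, the enlarged program therefore has an improving ray only if the original has one. For the same reason, its optimal solutions avoid the artificial columns if the original is feasible. From now on $A$, $c$, $W$ and $n$ refer to the enlarged program, which is feasible whenever $Ax=b$ is solvable.

To break ties, put $c'_e=(3\kappa)^e$ for $1\le e\le n$. For a circuit $g$, the last nonzero term dominates $c'^Tg$, so $c'^Tg\neq0$. Let $\gamma=c+\zeta c'$. Here $\zeta>0$ is so small that $\gamma^Tg$ has the sign of $c^Tg$ for every circuit with $c^Tg\ne0$. Then

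$$\gamma^Tg\neq0\quad\text{for every circuit } g. \tag{1}$$

Under any bounds on the variables, a minimizer of $\gamma$ also minimizes $c$. Our algorithms use $c$ and $c'$ but never $\zeta$.

Call a set $U$ of columns *safe* if $\gamma^Tg\ge0$ for every $g\in W$ that is non-negative outside $U$. Subsets of safe sets are safe, and by (1) safe sets are linearly independent. Lemma 7 will provide a test for safety.

If the empty set is not safe, the original program is infeasible or unbounded, and a run with zero original costs tells which. Solvability of $Ax=b$ can be checked with Lemma 2. Once these cases are excluded, $\gamma$ has a minimizer $x^*$ on the feasible region, and $\operatorname{supp}x^*$ is safe.

The following proximity statements are of the type used in [6, 18].

**Lemma 1** *(a) Let $u$ and $u'$ minimize $\gamma$ over the same translate of $W$, under two systems of bounds on the variables that agree outside a set $J$. If $|u_j-u'_j|\le\varepsilon$ for all $j\in J$, then $\|u-u'\|_\infty\le n\kappa\varepsilon$. In particular, minimizers are unique.*

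*(b) Let $F\subseteq\operatorname{supp}x^*$, and let $Az=b$ with $z_e\ge-\varepsilon$ for all $e\notin F$. If $F\cup\{e:z_e>\varepsilon\}$ is safe, then $\|z-x^*\|_\infty\le n\kappa\varepsilon$.*

**Proof.** (a) Otherwise, apply $(\ast)$ to $u'-u$. The resulting circuit $g$ vanishes on $J$. So $u+g$ is feasible for the first problem and $u'-g$ for the second. Hence $\gamma^Tg=0$, contrary to (1).

(b) Otherwise, apply $(\ast)$ to $x^*-z$. If $g_e<0$, then $z_e>\varepsilon$, so safety gives $\gamma^Tg\ge0$. If $g_e>0$, then $e\in F$ or $x^*_e>z_e+\varepsilon\ge0$. Thus $-g$ is non-negative outside $\operatorname{supp}x^*$, and $\gamma^Tg\le0$. This again contradicts (1). ∎

Next we turn the tree decomposition into a *hierarchy*, which is a rooted binary tree whose leaves are the columns. We identify a node $p$ with the set of columns below it. A row is *inner* to $p$ if all its nonzero entries lie in $p$. It is a *boundary row* of $p$ if it has nonzero entries both inside and outside $p$.

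The balancing procedure of Bodlaender & Hagerup [2] yields a binary tree decomposition of logarithmic depth and width at most $3k+2$. The rows of a column form a clique and so lie in a common bag. Assign each column to such a bag, and attach the columns of each bag by a balanced binary tree in which opposite columns are siblings. In $\tilde O(k^2n)$ time this gives a hierarchy of height $h=O(\log kn)$ in which every node has at most $w=3k+3$ boundary rows.

The *interface vector* of $x\in\mathbb R^p$ consists of its contributions to the boundary rows of $p$, to $c^Tx$, and to $c'^Tx$. Suppose that some variables are fixed and that the objective is $\sum_e\omega_e(x_e-\xi_e)^2$ with $\omega\ge0$. The *summary* of $p$ has two parts:

- the affine set $Y_p$ of interface vectors of those $x\in\mathbb R^p$ that satisfy the inner rows and take the fixed values;
- the function $Q_p$ on $Y_p$ that gives the least objective value on $p$ for each interface vector.

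**Lemma 2** *The function $Q_p$ is a convex quadratic. The summary of $p$ can be computed from those of its children in $O(w^3)$ operations, together with an affine map that sends $y\in Y_p$ to optimal interface vectors of the children. If $x$ and $x'$ are minimizers for $y$ and $y'$, then $\sum_{e\in p}\omega_e(x_e-x'_e)^2$ can be computed from $y-y'$ in $O(w^2)$ operations.*

**Proof.** We minimize the sum of the children's quadratics subject to $O(w)$ equations. These prescribe $y$ and enforce the rows that become inner at $p$. There are $O(w)$ variables, so Gaussian elimination on the optimality conditions gives the first two claims. The coordinates of a minimizer with $\omega_e>0$ are unique and depend affinely on $y$. Hence the sum in the last claim is the homogeneous quadratic part of $Q_p$, evaluated at $y-y'$. ∎

Our last tool is the dyadic argument of the Rademacher–Menshov inequality. Related bookkeeping appears in [8].

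**Lemma 3** *Let $f_i(0),\dots,f_i(T)$, for $i\in I$, be real sequences with $T<2^{\Lambda-1}$, and put $D_i(s,t)=\min\{1,|f_i(t)-f_i(s)|\}$. Suppose that a function $V$ satisfies $\sum_iD_i(s,t)^2\le V(t)-V(s)$ for all $s<t$. For each $i$ choose non-overlapping subintervals of $[s_0,t_0]$. Then the sum of $D_i(s,t)^2$ over all $i$ and all intervals $[s,t]$ chosen for $i$ is at most $2\Lambda^2(V(t_0)-V(s_0))$.*

**Proof.** Cut each chosen interval into at most $2\Lambda$ dyadic intervals. By the triangle inequality and Cauchy–Schwarz, its term is at most $2\Lambda$ times the sum of the terms of these parts. No dyadic interval is used twice for the same $i$. The dyadic intervals of one length contribute at most $V(t_0)-V(s_0)$ in total, and there are at most $\Lambda$ lengths. ∎

## 3 The approximation algorithm

Partition the columns into *open* columns $O$, *free* columns $F$ and *fixed* columns $J$, where $F$ is linearly independent. Let $R\ge4n\kappa$, and let $x^0$ satisfy $1\le x^0_e\le R$ on $O$. We consider

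$$
\text{(BOX)}\qquad\min\ \gamma^Tx\qquad\text{s.t.}\quad Ax=Ax^0,\quad x_J=x^0_J,\quad 0\le x_O\le2x^0_O .
$$

Subtrees without open columns may be cut off from the hierarchy, provided that their sets $Y_p$ are supplied. Let $\nu$ be the number of leaves that remain.

We follow a method of centers in the manner of Renegar [17], with partial updating in the manner of Karmarkar [14]. The running time will be charged to the growth of the barrier, which is bounded independently of the costs.

Every open column has two *slacks*, $x_e$ and $2x^0_e-x_e$. Denote the slacks by $v_i$. Each has an *anchor* $a_i>0$, initially its value at $x^0$, and a *deviation* $d_i=v_i/a_i-1$. We replace $-\ln v_i$ by its Taylor polynomial at the anchor, and define

$$q_i=-\ln a_i-d_i+\tfrac12d_i^2,\qquad\Psi(x)=\sum_iq_i,\qquad\|\Delta x\|^2=\sum_i(\Delta v_i/a_i)^2 .$$

For $|d_i|\le\frac12$ we have

$$|q_i+\ln v_i|\le|d_i|^3,\qquad \frac{dq_i}{dv_i}=-\frac{1-d_i^2}{v_i}. \tag{2}$$

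Let $\Lambda$ be a sufficiently large constant multiple of $h+\log n+\log\log R$, rounded to an integer. Put

$$\eta=10^{-5}\Lambda^{-4},\qquad\beta=\eta/\Lambda,\qquad\rho=\beta/(6\Lambda),\qquad\delta=R^{-4}.$$

**The steps.** The algorithm keeps an affine space $L$, initially given by the equations of (BOX). The *current cost* $\chi$ is $c$ as long as $c^Tx$ is not constant on $L$, and $c'$ afterwards. The algorithm also keeps a level $\lambda$, which is $+\infty$ at the start and is reset to $+\infty$ when $\chi$ changes.

The current point $x$ is always the minimizer of $\Psi$ on
$$K=\{x\in L:\chi^Tx\le\lambda\}.$$
It is unique because $F$ is independent, and initially it is $x^0$. It is stored only implicitly. For every slack we keep a *recorded* deviation that is within $\beta/6$ of the true one. Until $L$ is a single point, we perform one of two steps.

*Refresh.* If some recorded deviation has absolute value at least $\eta$, take a slack $i$ for which this value is largest. Multiply $a_i$ by $1+j\rho$, with the integer $j$ chosen so that the deviation at the present point becomes at most $\rho$ in absolute value. If $v_i<\delta$, also *freeze* the column of $i$, by adding to $L$ the equation that fixes its present value.

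*Descent.* Otherwise, set $\lambda=\chi^Tx-\theta$, with $\theta>0$ chosen so that $x$ moves by between $\rho/2$ and $\rho$ in norm.

The sets $K$ only shrink. A refresh leaves the old point in the new set $K$.

**The implementation.** We keep the summaries for the objective $\Psi$. A refresh changes only the summaries above one leaf. The summary of the root gives the values of $c^Tx$ and $c'^Tx$, and tells whether they are constant on $L$. By (1), both are constant exactly when $L$ is a point.

In a descent, $x$ moves linearly with $\theta$. To find $\theta$, walk down from the root, always into the child with the larger share of the squared norm of the movement. This reaches a slack whose share is at least $2^{-h-1}$. Choose $\theta$ so that this slack moves by $\rho a_i$, and then halve $\theta$ until the norm is at most $\rho$. Thus either kind of step costs $O(w^3\Lambda)$ operations.

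The recorded deviations are maintained by *visits*. All nodes are visited at the start, and the root is visited after every step. A visited node stores its current interface vector and computes those of its children. It then visits a child if the child contains the column just refreshed, or if $x$ has moved on the child by more than $\rho$ in norm since the child's last visit. Lemma 2 provides this test. A visited leaf records its deviations in a heap.

On any node, the points at its own last visit and at its parent's last visit differ by at most $\rho$. So every recorded deviation has error at most $h\rho\le\beta/6$, as required.

**The analysis.** Superscripts denote time, counted in steps. Call $t$ *regular* if all deviations at times $0,\dots,t$ have absolute value at most $3\eta$. Let $N(t)$ be the number of refreshes up to time $t$, and put

$$V(t)=8\bigl(\Psi^t(x^t)+60\eta^3N(t)\bigr),\qquad D_i(s,t)=\min\{1,|\ln v_i^t-\ln v_i^s|\}.$$

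**Lemma 4** *Let $t$ be regular.*

*(a) The next step moves $x$ by at most $\rho$, in the norm of time $t+1$. If it is a refresh, it raises $V$ by at most $1000\eta^3$.*

*(b) For all $s<t$ we have $\sum_iD_i(s,t)^2\le V(t)-V(s)$.*

**Proof.** (a) Only a refresh needs an argument. Let $\Delta=x^{t+1}-x^t$. Each of the two points is feasible for the problem that the other solves. So $\nabla\Psi^t(x^t)^T\Delta\ge0\ge\nabla\Psi^{t+1}(x^{t+1})^T\Delta$, and therefore

$$\|\Delta\|^2=\bigl(\nabla\Psi^{t+1}(x^{t+1})-\nabla\Psi^{t+1}(x^t)\bigr)^T\Delta\le\bigl(\nabla\Psi^t(x^t)-\nabla\Psi^{t+1}(x^t)\bigr)^T\Delta .$$

The two functions differ only in the term of the refreshed slack. By (2), the right side is at most $9\eta^2|\Delta v_i|/v^t_i\le18\eta^2\|\Delta\|$. Hence $\|\Delta\|\le18\eta^2\le\rho$.

Again by (2), $\Psi^{t+1}(x^{t+1})\le\Psi^{t+1}(x^t)\le\Psi^t(x^t)+54\eta^3$. So $V$ rises by at most $912\eta^3$.

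(b) Since $x^t\in K^s$, we have $\nabla\Psi^s(x^s)^T(x^t-x^s)\ge0$. Thus $\Psi^t(x^t)-\Psi^s(x^s)\ge\sum_iB_i$, where

$$B_i=q_i^t(v_i^t)-q_i^s(v_i^s)-(q_i^s)'(v_i^s)\,(v_i^t-v_i^s).$$

If $i$ was not refreshed between $s$ and $t$, then $B_i=\frac12((v_i^t-v_i^s)/a_i)^2\ge D_i(s,t)^2/8$.

Otherwise put $y=v_i^t/v_i^s$, $d=d_i^s$ and $G=y-1-\ln y$. By (2), $B_i\ge G-d^2(y-1)-54\eta^3$. We have $G\ge\frac13\min\{1,\ln^2y\}$. Moreover, minimizing over $y$ gives

$$\tfrac12G-d^2(y-1)\ \ge\ \tfrac12\bigl(2d^2+\ln(1-2d^2)\bigr)\ \ge\ -2d^4 .$$

Hence $B_i\ge D_i(s,t)^2/6-60\eta^3$. At most $N(t)-N(s)$ slacks are of this second kind, and summing proves the claim. ∎

A refresh disturbs the other slacks, so refreshes may come in long cascades. The next lemma shows that serving the largest deviation first keeps the cascades under control.

**Lemma 5** *Every time $t<2^{\Lambda-1}$ of the run is regular.*

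**Proof.** In this proof, deviations are taken in absolute value. Let $m(t)$ be the largest recorded deviation. It suffices to show $m(t)<2\eta$. Suppose that this first fails at time $T<2^{\Lambda-1}$. By Lemma 4(a), $T$ is still regular, so Lemma 3 applies on $[0,T]$.

For $0\le j\le\Lambda$, let $n_j$ count the times $t\le T$ with $m(t)\ge\eta+j\beta$. Then $n_0\le2^{\Lambda-1}$ and $n_\Lambda\ge1$. We obtain a contradiction by proving $n_{j+1}\le n_j/2$.

Take a maximal run $s_0,\dots,t_0$ of consecutive times counted by $n_j$. All steps within it are refreshes, so $V(t_0)-V(s_0)\le1000\eta^3(t_0-s_0)$. Since $m(0)=0$, we have $s_0\ge1$ and $m(s_0-1)<\eta+j\beta$. Thus all true deviations at time $s_0$ are at most $\eta+j\beta+\beta/3$.

Let $t$ be a time of the run that is counted by $n_{j+1}$, and let $i$ be the slack selected at $t$. Its true deviation is at least $\eta+j\beta+5\beta/6$. Let $s$ be the later of $s_0$ and the time just after the previous refresh of $i$. In the second case its deviation at $s$ is at most $2\rho$. In both cases the anchor is constant on $[s,t]$ and the deviation changes by at least $\beta/2$. So $D_i(s,t)\ge\beta/4$.

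Intervals that belong to the same slack do not overlap. By Lemma 3, the number of such times $t$ is at most

$$\frac{16}{\beta^2}\cdot2\Lambda^2\cdot1000\eta^3(t_0-s_0)=0.32\,(t_0-s_0).$$

Summing over the runs gives $n_{j+1}\le n_j/2$. ∎

**Lemma 6** *The algorithm takes $O(w^3\nu\Lambda^{15}\log R)$ operations. It returns the open coordinates of a feasible point $z$ of (BOX) whose $\ell_\infty$-distance from the minimizer is at most $1/R$.*

**Proof.** Consider the first $T<2^{\Lambda-1}$ steps. By Lemma 5 and the freezing rule, all slacks stay in $[\delta/2,2R]$. So $x$ stays feasible, and

$$V(T)-V(0)\le O(\nu\log R)+480\eta^3N(T).$$

Before each refresh, the deviation concerned has changed by at least $\eta/2$ since the previous refresh of that slack, or since time 0. Lemma 3 gives $N(T)\eta^2/16\le2\Lambda^2(V(T)-V(0))$. As $960\Lambda^2\eta^3\le\eta^2/32$, the two inequalities yield

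$$N(T)=O(\nu\Lambda^{10}\log R),\qquad V(T)-V(0)=O(\nu\log R).$$

By Lemma 4(b), $V$ never decreases, and each descent raises it by at least $\rho^2/16$. Hence $T=O(\nu\Lambda^{12}\log R)$. By the choice of $\Lambda$ this is less than $2^{\Lambda-1}-1$, so the algorithm stops within that many steps.

Visits to the root and visits forced by refreshes number $O(hT)$. Every other visit after time 0 ends a time interval on which the slacks of the node satisfy $\sum D_i^2\ge\rho^2/4$. Nodes of equal depth are disjoint. So Lemma 3 allows $O(\nu\Lambda^{14}\log R)$ such visits per depth. Each costs $O(w^2)$ operations, plus $O(\Lambda)$ for a heap update at a leaf. The leaves are disjoint too, so they receive only $O(\nu\Lambda^{14}\log R)$ visits. This proves the time bound.

For the accuracy, suppose that column $e$ is about to be frozen because $v_i(x)<\delta$. Let $u$ be the minimizer of (BOX) restricted to the present $L$. Then $\chi^Tu\le\chi^Tx$, so $u\in K$ and $\nabla\Psi(x)^T(u-x)\ge0$. By (2) this says

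$$\sum_j(1-d_j^2)\,\frac{v_j(u)}{v_j(x)}\ \le\ \sum_j(1-d_j^2)\ \le\ 2n .$$

Therefore $v_i(u)\le4n\delta$ and $|u_e-x_e|\le4n\delta$. By Lemma 1(a), freezing $e$ moves the minimizer by at most $4n^2\kappa\delta$. All freezings together move it by at most $4n^3\kappa\delta\le1/R$. At the end the minimizer is the single point $z$ of $L$, and one pass down the tree gives its open coordinates. ∎

**Lemma 7** *Whether a given set $U$ is safe can be decided in $\tilde O(w^3n\log\kappa)$ operations.*

**Proof.** Let $\mathbf 1_U$ be the indicator vector of $U$. The all-ones vector $\mathbf 1$ lies in $W$, because the columns come in opposite pairs. Apply Lemma 6 with all columns open, $x^0=\mathbf 1_U+2\cdot\mathbf 1$ and $R=4n\kappa$. Let $u$ be the minimizer of this instance.

If $U$ is safe, then $u=\mathbf 1_U$. If not, then $\gamma^T(u-\mathbf 1_U)<0$. In that case $\|u-\mathbf 1_U\|_\infty\ge1$, since otherwise we could move further in the direction $u-\mathbf 1_U$. The output $z$ distinguishes the two cases. ∎

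## 4 The exact algorithm

We grow a set $F\subseteq\operatorname{supp}x^*$, starting from the empty set. Write $N$ for the complement of $F$, and put

$$\mu(F)=\min\{\|x_N\|_2:Ax=b\}.$$

Call $F$ *correct* if $x^*_e>\mu(F)/P$ for all $e\in F$, where $P=100n^3\kappa$. The support of $x^*$ is independent. So if $F$ is correct and $\mu(F)=0$, then $x^*$ is the only solution of $Ax=b$ supported on $F$, and Lemma 2 computes it.

Let $\ell=\lceil\sqrt{wn}\,\rceil$. The *pieces* are the maximal nodes of the hierarchy with at most $\ell$ columns. They partition the columns and keep opposite columns together. Each depth has at most $n/\ell$ larger nodes, so the number $r$ of pieces is at most $2hn/\ell+1$.

**Phases.** A *cheap phase* starts from a set $F$ and proceeds as follows.

1. Give up if $F$ is dependent or $\mu(F)=0$. Otherwise find a number $M$ with $M\le\mu(F)\le nM$, by a fixed rule that depends only on $F$. Put $\tau=M/P^4$.
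2. Call a piece $p$ *dormant* if some solution of $Ax=b$ has $\|x_{N\cap p}\|_2\le M/P^5$. Let $J$ consist of the columns of $N$ in dormant pieces, and let $O=N\setminus J$.
3. Find a solution $\bar x$ of $Ax=b$ that minimizes $\|x_O\|_2^2/(PM)^2+\|x_J\|_2^2/\tau^2$. Give up if the minimum exceeds 2.
4. Obtain $x^0$ from $\bar x$ by adding $4PM$ to every coordinate in the pieces that are not dormant. Then $Ax^0=b$, and $2PM\le x^0_e\le6PM$ on $O$. Apply Lemma 6, in units of $M$ and with $R=P^4$. This gives a point $z$ within $\tau$ of the minimizer of (BOX).
5. The *pattern* of the phase is $\{e\in O:z_e>M/P^3\}$. Add to $F$ all $e\in O$ with $z_e>M/P^2$.

A *full phase* is the same, except that no piece is declared dormant.

The *size* of a cheap phase is $r+\ell(1+j)$, where $j$ pieces are not dormant. A phase of size $\nu$ can be carried out in $\tilde O(w^3\nu\log\kappa)$ operations, as follows.

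For each piece we store its summary for the objective $\|x_N\|_2^2$. We also consider the vectors supported on $F\cap p$ that satisfy the homogeneous inner rows. We store the dimension of this space and its space of interface vectors. These data change only in pieces that are not dormant.

A pass up the tree above the pieces then decides the independence of $F$ and gives $\mu(F)^2$. For $M$, take the largest absolute coordinate on $N$ of the least-squares solution, within the piece that contributes most to $\mu(F)^2$. A pass down the tree gives, for each piece, the affine set of interface vectors of solutions of $Ax=b$. Minimizing $Q_p$ over this set settles Step 2. Step 3 takes another pair of passes. In Step 4 each dormant piece is a single leaf, and its set $Y_p$ is the interface vector of $\bar x$ plus the stored space.

**Quiet scales.** For $\alpha>0$ let $S(\alpha)=\{e:x^*_e>\alpha\}$. For a piece $p$, let $W^p$ be the projection of $W$ onto the coordinates in $p$. Let $W^p(\alpha)$ be the subspace of $W^p$ of vectors supported in $S(\alpha)$. This space grows as $\alpha$ decreases, and

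$$\dim W^p(\alpha)\le w. \tag{3}$$

Indeed, a vector of $W^p$ contributes zero to every row that is not a boundary row of $p$. A vector supported in the independent set $\operatorname{supp}x^*$ is determined by its contributions to the rows.

Call a phase *quiet* if $W^p(M/P^5)=W^p(PM)$ for all pieces $p$. This notion is used only in the analysis.

**Lemma 8** *Consider a phase that starts from a correct set $F$ with $\mu(F)>0$.*

*(a) We have $\|x^*_N\|_2\le PM$.*

*(b) If the phase is full or quiet, it does not give up, and its pattern lies in $\operatorname{supp}x^*$.*

*(c) Suppose that the phase does not give up and that the union of $F$ and its pattern is safe. Then the new set $F'$ is correct, and $\mu(F')\le M/(2P)$.*

**Proof.** (a) Apply Lemma 1(b) to a point attaining $\mu(F)$, with $\varepsilon=\mu(F)$. This gives $\|x^*_N\|_\infty\le2n\kappa\mu(F)\le2n^2\kappa M$.

(b) We first show that $\|x^*_J\|_2\le\tau$. In a full phase $J$ is empty. In a quiet phase, let $p$ be dormant, put $\alpha=M/P^5$, and let $x$ be the solution from Step 2. The restriction $v$ of $x^*-x$ to $p$ lies in $W^p$. Since $F$ is correct, $F\subseteq S(\alpha)$. Hence $|v_e|\le2\alpha$ outside $S(\alpha)$.

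Decompose $v$ into at most $n$ conforming circuits of $W^p$. Those supported in $S(\alpha)$ lie in $W^p(\alpha)=W^p(PM)$, so by (a) they vanish on $N$. Each of the others has a nonzero entry of absolute value at most $2\alpha$, so all its entries are at most $2\kappa\alpha$ in absolute value. Thus $x^*_e\le3n\kappa\alpha\le\tau/\sqrt n$ on $N\cap p$, which proves $\|x^*_J\|_2\le\tau$.

Together with (a), this shows that the minimum in Step 3 is at most 2. So the phase does not give up, and $|\bar x_e-x^*_e|\le3\tau$ on $J$.

The point $x^*$ remains the minimizer of $\gamma$ if we drop the sign constraints on $F$ and add the upper bounds of (BOX), which it satisfies. That problem differs from (BOX) only in the bounds on $J$. By Lemma 1(a),

$$\|z-x^*\|_\infty\le(3n\kappa+1)\tau\le M/P^3 .$$

Hence $x^*$ is positive on the pattern.

(c) We have $z\ge0$ on $O$ and $|z_e|\le2\tau$ on $J$. Lemma 1(b) with $\varepsilon=M/P^3$ gives $\|z-x^*\|_\infty\le M/(2P^2)$. So the columns outside $F'$ have $x^*_e\le2M/P^2$, and therefore $\mu(F')\le M/(2P)$. The added columns have $x^*_e>M/(2P^2)\ge\mu(F')/P$. The columns of $F$ satisfy the same condition because $\mu(F')\le\mu(F)$. ∎

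**Rounds.** The algorithm works in rounds. Each round starts from a correct set $F$.

1. Run cheap phases, each from the result of the previous one, until one gives up or their total size reaches $n$. Let $U_1,\dots,U_q$ be the patterns of the completed phases.
2. By binary search with Lemma 7, find the largest $j\ge0$ such that $F\cup U_1\cup\dots\cup U_j$ is safe. *Accept* the first $j$ phases, undo the others, and rebuild the stored data.
3. If now $\mu=0$, compute $x^*$ and stop. Otherwise run one full phase and accept it.

The columns added in a phase belong to its pattern. So by Lemma 8 and induction, every accepted phase leads from a correct set to a correct set. Moreover, $M$ drops by a factor of at least $P$ from one accepted phase to the next. A single phase has size $O(hn+\ell)$, so a round costs $\tilde O(w^3(n+\ell)\log\kappa)$ operations. No phase works on more than $n$ columns, and the bound simplifies to $\tilde O(w^3n\log\kappa)$.

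It remains to count the rounds. Say that a column is *near* a phase if $M/P^6<x^*_e\le PM$. A column is near at most 8 accepted phases. By Lemma 8(a) and the definition of $\mu$, every accepted phase has a near column. In a cheap phase, every piece that is not dormant contains a near column, because $\|x^*_{N\cap p}\|_2>M/P^5$. So there are at most $8n$ accepted phases, and the cheap ones have total size at most $8n(r+2\ell)$.

By (3), the space $W^p(\alpha)$ changes at no more than $w$ values of $\alpha$. Each such value lies in $[M/P^5,PM]$ for at most 7 accepted phases. Hence at most $7wr$ accepted phases are not quiet.

Now consider a round other than the last, and suppose that all its accepted phases, including the full one, are quiet. By Lemma 8(b), $F\cup U_1\cup\dots\cup U_j\subseteq\operatorname{supp}x^*$. Suppose that a cheap phase number $j+1$ had been started. It would have had the same set $F$ and the same $M$ as the full phase, so it would have been quiet. By Lemma 8(b) it would have been completed with its pattern in $\operatorname{supp}x^*$, contrary to the choice of $j$. Thus no such phase was started, and the accepted cheap phases of this round have total size at least $n$.

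The number of rounds is therefore at most

$$7wr+8(r+2\ell)+1=\tilde O(\sqrt{wn}\,).$$

Finally, we bound the lengths of the numbers for rational input, with fractions kept reduced and affine sets kept in reduced echelon form. A phase depends on its predecessors only through the set $F$. Within one run of Lemma 6, an anchor is its initial value times polynomially many short factors. The point $x$ solves a linear system whose matrix is built from $A$, $c$, $c'$ and the anchors. The level and the frozen values enter only its right-hand side, and $\theta$ does not depend on them. So a common denominator grows by polynomially many bits per step, while the open coordinates stay bounded by $2R$. The summaries are obtained from these data by Gaussian elimination.

This completes the proof of our main result.

**Theorem 9** *Let (LP) have $n$ variables and arbitrary real data. Suppose that a tree decomposition of width $k$ of the row graph and a bound $\kappa\ge2$ on the circuit imbalance are given. Then a deterministic algorithm finds an optimal solution, or reports infeasibility or unboundedness, in $\tilde O(k^{7/2}n^{3/2}\log\kappa)$ arithmetic operations and comparisons. On rational input, all numbers have length polynomial in the length of the input.* ∎

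If an optimum exists and an approximation suffices, one full phase from $F=\emptyset$ with $R=P^4/\varepsilon$ is enough. For $0<\varepsilon<1$ it returns a point $z$ with $\|z-x^*\|_\infty\le\varepsilon\|x^*\|_\infty$ in $\tilde O(k^3n\log(\kappa/\varepsilon))$ operations, whatever the costs are. We do not know whether the exponent $3/2$ in Theorem 9 can be lowered while the dependence on $k$ and $\log\kappa$ stays polynomial.

## 5 The linear time algorithm for the bottleneck problem

Let $G$ be a bipartite graph of sources and destinations, with $n$ edges, treewidth $k$ and no isolated vertices. Each vertex $v$ has a supply or demand $a_v\ge0$, and both sides have the same total $T>0$. We seek a feasible shipment along the edges that minimizes the largest cost of an edge in use.

As in [13], we combine Gale's feasibility condition with median finding. We store the condition in small tables, in the spirit of Hagerup, Katajainen, Nishimura & Ragde [12]. We shrink the instance after each test, as Camerini [3] does for spanning trees.

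For a vertex set $X$, put $\sigma(X)=\sum_{v\in X}a_v-T$. Gale's condition [11] can be phrased as follows: an edge set admits a feasible shipment if and only if $\sigma(X)\ge0$ for each of its vertex covers $X$.

Korhonen's algorithm [15] finds a tree decomposition of width at most $2k+1$ in $2^{O(k)}n$ time. We may assume that the tree has $O(n)$ nodes and maximum degree 3, and that each edge of $G$ is assigned to a node of its own whose bag contains both ends.

Write $\sigma(X)$ as a sum of tables, one per node, each indexed by the intersection of $X$ with the bag. To *include* an edge, set to $+\infty$ all entries of its node's table that contain neither end. The included edges admit a feasible shipment exactly if the minimum over $X$ of the sum of the tables is non-negative. Dynamic programming finds this minimum in $2^{O(k)}$ time per node.

We first check that the whole edge set is feasible, and declare all edges *undecided*. While more than one edge is undecided, we find the cheaper half of the undecided edges in linear time [1] and include it tentatively. If the result is feasible, we undo this inclusion and discard the other half. Otherwise the inclusion becomes permanent. At all times the permanently included edges are infeasible on their own and feasible together with the undecided ones. So the cost of the last undecided edge is the optimal value.

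After each test we shrink the tree. Call a node *idle* if it carries no undecided edge, and apply two rules as long as possible.

- An idle leaf is absorbed into its neighbor. Its table is minimized over the vertices that occur in no other bag and is added to the neighbor's table.
- Two adjacent idle nodes of degree 2 are merged. Their tables are added and minimized over all vertices that are not shared with the two outer neighbors.

Intersections of adjacent bags never grow, so all bags have at most $4k+4$ vertices. Each application takes $2^{O(k)}$ time and removes a node. If $u$ edges are undecided, the reduced tree has at most $u$ leaves and no two adjacent idle nodes of degree 2, so it has $O(u)$ nodes. The costs of the tests therefore form a geometric series with sum $2^{O(k)}n$.

To find a shipment, return to the original tree and include all edges whose cost is at most the optimal value. Process these edges one at a time. On an edge $ij$, ship the amount

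$$t=\min\{\sigma(X):X\text{ covers the included edges and } i,j\in X\},$$

and subtract $t$ from $a_i$, $a_j$ and $T$. The covers that consist of one whole side and one further vertex show that $t\le\min\{a_i,a_j\}$. The subtraction lowers $\sigma$ by $t$ on covers that contain both $i$ and $j$, and leaves it unchanged on all other covers. Thus $t$ is the largest amount that preserves feasibility, and the change can be entered in the table of the node of $ij$.

After the last edge, the remaining instance is still feasible. A solution of it cannot use any edge, since that would contradict the maximality of the amount shipped there. So all remaining supplies and demands are zero.

We process the edges along an Euler tour of the tree and keep the dynamic programming tables directed towards the current node. Moving to a neighbor requires one new table, and $t$ can be read off at the current node. The tour thus takes $2^{O(k)}n$ time, and we have proved the following.

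**Theorem 10** *A bottleneck transportation problem whose $n$ allowed connections form a graph of treewidth $k$ can be solved deterministically in $2^{O(k)}n$ time. Costs are only compared, and supplies and demands are only added, subtracted and compared.* ∎
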